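# Limits to Inheritance under Symmetric, Language-Invariant Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bamber showed that the conclusions of System-$Z^+$ are probabilistically trustworthy under a uniform prior over probability functions. That system is often faulted because an exception to one generalization does not inherit the properties asserted by the others. It is asked here whether a different prior could justify such inheritance. A prior is called *admissible* if it treats atoms symmetrically, is preserved when the language is enlarged, and allows contingent properties to be arbitrarily rare without allowing them to be impossible. No density or rate of decay is assumed. For jointly satisfiable premises having a common antecedent and a common threshold, and for conclusions about subclasses of that antecedent, it is shown that some admissible prior supports a conclusion if and only if System-$Z$ endorses it. In particular, no admissible prior supports the basic inheritance inference from two equally strong premises, an inference drawn by maximum entropy, lexicographic closure and System W. A numerical version is also proved. If the unknown constants in those two premises are given unit exponential distributions, then the predictive probability that an exception to the first premise violates the second has, as the threshold goes to zero, an upper limit above $0.217$ for every admissible prior and below $0.279$ for some.

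## 1 INTRODUCTION

### 1.1 INHERITANCE

Suppose that two generalizations are known, and are held with equal strength:

(i) Nearly every bird flies.

(ii) Nearly every bird builds a nest.

Should the following generalization be accepted?

(iii) Nearly every flightless bird builds a nest.

The step from (i) and (ii) to (iii) is the simplest case of *inheritance to an exceptional subclass*. System-$Z$ (Pearl, 1990) and System-$Z^+$ (Goldszmidt & Pearl, 1991) refuse to take it. They regard a bird that breaks two rules of equal strength as no more surprising than a bird that breaks one. The refusal is a form of the *drowning problem* (Benferhat, Cayrol, Dubois, Lang & Prade, 1993), and many later systems were designed to avoid it.

### 1.2 TRUSTWORTHY INHERITANCE

How can it be decided whether the refusal is a defect? Bamber (1996) proposed a test that does not rest on intuitions about birds. Put a prior distribution on the set of probability functions, condition on the premises, and accept a conclusion if its posterior probability is close to one. Such a conclusion is *probabilistically trustworthy*. Bamber found that the uniform prior yields essentially System-$Z^+$. So do priors whose densities are bounded above and away from zero, and so do the Dirichlet priors obtained by restricting the uniform prior of a larger language.

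These priors form a small class. An advocate of inheritance might accept the test and reply that the wrong prior has been used. It is easy to obtain (iii) by building in the assumption that flying and nesting are independent. But can (iii) be obtained from a prior that favors no particular way of dividing objects into kinds, and that does not depend on how many other properties the language happens to mention?

It will be shown that it cannot, unless the prior obtains (iii) vacuously by giving weight to the hypothesis that there are no flightless birds.

## 2 SYNTAX AND SEMANTICS

The notation follows Bamber (1996). The propositional language with primitives $\sigma_1,\dots,\sigma_r$ is denoted $\mathcal L_r$. Its propositions are called *properties*, with $t$ the tautology and $f$ the contradiction. A property equivalent to neither is *contingent*. The $2^r$ complete conjunctions of literals are the *atoms*. A *model* is a probability function $\pi$ on $\mathcal L_r$, with the convention that $\pi(\beta|\alpha)=1$ when $\pi(\alpha)=0$. A *thresholded generalization* is an expression $\alpha\Rightarrow^k\beta$. Here $k$ will always be a finite positive integer.

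**Definition 1** *Let $\mathcal A=\{\alpha_i\Rightarrow^{k_i}\beta_i: 1\le i\le m\}$, let $\vec\Psi=(\psi_1,\dots,\psi_m)$ have positive entries, and let $\delta>0$. Then $\mathcal M_{\vec\Psi,\delta}(\mathcal A)$ is the set of models such that*
$$1-\pi(\beta_i|\alpha_i)\le\psi_i\delta^{k_i}\qquad(i=1,\dots,m).$$

### 2.1 HOMOGENEOUS PREMISES

**Definition 2** *A collection of premises is* homogeneous *if it has the form*
$$\mathcal A=\{\alpha\Rightarrow^k\beta_1,\dots,\alpha\Rightarrow^k\beta_m\},\qquad m\ge1,$$
*and $\alpha\wedge\beta$ is satisfiable, where $\beta=\beta_1\wedge\dots\wedge\beta_m$.*

The properties $\beta_i$ need not be logically independent. Given such premises, System-$Z$ assigns rank one to the atoms of $\alpha\wedge\neg\beta$ and rank zero to all others. Hence, for $\gamma\models\alpha$, it endorses the conclusion that nearly every $\gamma$ is a $\zeta$ exactly when
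$$\gamma\models\zeta,\quad\text{or}\quad \gamma\wedge\beta\text{ is satisfiable and }\gamma\wedge\beta\models\zeta.\tag{1}$$

The smallest test of inheritance is whether $\neg\sigma_1\Rightarrow^1\sigma_2$ follows from
$$\mathcal I=\{t\Rightarrow^1\sigma_1,\ t\Rightarrow^1\sigma_2\}.$$
Eq. 1 fails for this conclusion.

### 2.2 GOALS

The first goal is to show that, for homogeneous premises and $\gamma\models\alpha$, no prior meeting the criteria of the next section can go beyond Eq. 1. The second is to measure how close such a prior can come to inheritance from $\mathcal I$. The third is to show that the hypotheses are needed.

## 3 CRITERIA FOR PRIORS

A *prior* is a sequence $\mu=(\mu_1,\mu_2,\dots)$ in which $\mu_r$ is a Borel probability measure on the models of $\mathcal L_r$. A random model drawn from the prior is denoted $\Pi$.

**Criterion 3 (Symmetry)** *Each $\mu_r$ is invariant under permutations of the atoms.*

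**Criterion 4 (Language Invariance)** *If $\Pi$ has distribution $\mu_{r+1}$, then its restriction to $\mathcal L_r$ has distribution $\mu_r$.*

**Criterion 5 (Open-Mindedness)** *For every contingent $\rho$, $\Pr[\Pi(\rho)=0]=0$, while $\Pr[\Pi(\rho)\le x]>0$ for all $x>0$.*

A prior meeting all three criteria is called *admissible*. The first two correspond to atom exchangeability and language invariance in inductive logic (Paris & Vencovská, 2015). The third makes it possible to condition on the premises, and prevents conclusions from holding because their antecedents are empty.

For each $\omega>0$, the Dirichlet distributions that give parameter $\omega2^{-r}$ to every atom of $\mathcal L_r$ form an admissible prior. Thus the uniform distribution on any one language belongs to an admissible prior, as do its restrictions to smaller languages.

### 3.1 ENTAILMENT UNDER A PRIOR

**Definition 6** *Suppose that $\mathcal M_{\vec\Psi,\delta}(\mathcal A)$ has positive prior probability for all $\vec\Psi$ and $\delta$, and let $\Pr_{\vec\Psi,\delta}$ denote probability conditional on this set. Write $\mathcal A\models_\mu\gamma\Rightarrow^j\zeta$ if, for every $\vec\Psi$ and every $\eta>0$, there is a $\psi$ such that*
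$$\Pr\nolimits_{\vec\Psi,\delta}\big[1-\Pi(\zeta|\gamma)\le\psi\delta^j\big]\ge1-\eta$$
*for all sufficiently small $\delta$. In other words, the exception rate is $O_p(\delta^j)$.*

When $\mu_r$ is uniform, this is Bamber's entailment in probability.

### 3.2 PAINTBOXES

**Definition 7** *A* paintbox *is a sequence $p=(p_0,p_1,\dots)$ of non-negative numbers with sum one. The indices $i\ge1$ are called* species*. Let $W$ be a set of $n$ elements, and let $U_1,U_2,\dots$ be independent and uniform on $W$. The* paintbox model *on $W$ is*
$$\Pi(w)=\frac{p_0}{n}+\sum_{i\ge1}p_i\,\mathbf 1[U_i=w].$$
*The paintbox may be random, in which case it is independent of the $U_i$.*

Using one random paintbox on the atoms of every $\mathcal L_r$ gives a symmetric, language-invariant prior. The converse is a known representation (Kallenberg, 1973; Kingman, 1978; Paris & Vencovská, 2015). A proof of the form needed here is included.

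**Proposition 8** *Under an admissible prior, for any satisfiable $\alpha\in\mathcal L_r$, the random model $\Pi(\cdot|\alpha)$ is distributed as a paintbox model on the atoms of $\alpha$.*

*Proof.* First let $\alpha=t$ and $n=2^r$. For $r'\ge r$, draw a model from $\mu_{r'}$, and let $p'_1\ge p'_2\ge\cdots$ be its atom probabilities, padded with zeros. By symmetry, these numbers may be taken to be assigned to the atoms in an independent, uniformly random order. Let $U'_i$ be the atom of $\mathcal L_r$ entailed by the $i$th atom in that order. For fixed $T\le2^{r'}$, put
$$\Pi'_T(w)=\sum_{i\le T}p'_i\mathbf 1[U'_i=w]+\frac1n\Big(1-\sum_{i\le T}p'_i\Big).$$
The indicators $\mathbf 1[U'_i=w]$ have mean $1/n$ and are negatively correlated, and $p'_i\le1/i$. Therefore
$$\mathbb E\big(\Pi(w)-\Pi'_T(w)\big)^2\le\mathbb E\sum_{i>T}(p'_i)^2\le1/T.$$
By compactness, along some sequence $r'\to\infty$, the sequence $(p'_i)$ converges in distribution to a sequence $(p_i)$ with sum at most one. Meanwhile $U'_1,\dots,U'_T$ converge in distribution to independent uniform variables. By language invariance, the distribution of $\Pi$ on $\mathcal L_r$ does not depend on $r'$. Letting $r'\to\infty$ and then $T\to\infty$ gives the representation, with $p_0=1-\sum_{i\ge1}p_i$.

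For general $\alpha$, condition on $p$ and on the set of species with $U_i\models\alpha$. This determines $\Pi(\alpha)$, which is almost surely positive. The $U_i$ of those species are independent and uniform on the atoms of $\alpha$, and the share of $p_0$ that falls in $\alpha$ is spread evenly. Dividing their weights and that share by $\Pi(\alpha)$ gives the required paintbox. ∎

## 4 FAILURE OF INHERITANCE

In Sections 4.1 and 4.2, $W$ has $n$ elements, $E$ is a non-empty proper subset of $W$, and $w\in E$. The model $\Pi$ is a paintbox model on $W$, and
$$X=\Pi(E).$$
The set $E$ represents the exceptional atoms, and $w$ represents an atom that breaks several rules at once. Inheritance would require $\Pi(w)$ to be negligible in comparison with $X$.

This requirement has two consequences for the distribution function of $X$. By symmetry, that function must fall by a large factor from each scale to the next. By an entropy argument, the successive falls must shrink rapidly. The two consequences are incompatible.

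### 4.1 A FIXED PAINTBOX

**Lemma 9** *There are constants $\theta\in(0,1/4]$ and $K\ge2$, depending only on $n$ and $|E|$, with the following property. Let the paintbox be non-random, and let $g(y)=\Pr[X\le y]$. Let $x>0$ and $0<\varepsilon\le1$. Suppose that $C\subseteq\{X\le x\}$ is an event of positive probability such that*
$$\Pr\Big[\Pi(w)\ge\frac{\varepsilon x}{4n}\ \Big|\ C\Big]<\frac1{4n}.\tag{2}$$
*Then*
$$\Pr[C]^{1+\theta}\le2\,g(Kx)\,g(\varepsilon x)^\theta.\tag{3}$$

*Proof.* Let $D(s\|s')$ be the relative entropy between Bernoulli distributions with means $s$ and $s'$. Put
$$a=|E|/n,\qquad\lambda=-\ln(1-a),\qquad\kappa=D\big(\tfrac1{2n}\,\big\|\,\tfrac1n\big)>0,$$
and
$$F(s)=\lambda-D(s\|a)=-s\ln s-(1-s)\ln(1-s)+s\ln\frac a{1-a}.$$
On $[0,a]$, $F$ increases from $0$ to $\lambda$. Since $F(s)\sim s\ln(1/s)$ as $s\to0$, there is an $s_*\in(0,a/2]$ such that $F(2s)\ge\frac32F(s)$ for $0\le s\le s_*$. Define
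$$\theta=\min\Big\{\frac14,\frac\kappa{2\lambda}\Big\},\qquad\eta=\frac\theta{1+2\theta},\qquad K=2+\frac1{\eta s_*}.$$
Then $(1+2\theta)(\lambda-\kappa)\le\lambda$ and $(1-\eta)(1+2\theta)=1+\theta$.

*Step 1: The species that avoid $w$ carry almost all of the weight.* Let $\nu_i$ be the distribution of $U_i$ given $C$, and let $D_i$ be its relative entropy with respect to the uniform distribution. For any finite set $I$ of species, each value of $(U_i)_{i\in I}$ has conditional probability at most $n^{-|I|}/\Pr[C]$. The conditional joint entropy is therefore at least $|I|\ln n+\ln\Pr[C]$. By subadditivity of entropy,
$$\sum_{i\in I}D_i\le-\ln\Pr[C].\tag{4}$$

Let $J=\{i\ge1:\nu_i(w)<1/(2n)\}$. Merging outcomes cannot increase relative entropy, so $D_i\ge\kappa$ for $i\in J$. By Eq. 4, $J$ is finite. Put $N=|J|$ and $\tau=1-\sum_{i\in J}p_i$, and consider
$$Y=\frac{p_0}n+\sum_{i\ge1,\ i\notin J}p_i\mathbf 1[U_i=w].$$
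Since $0\le Y\le\tau$ and $\mathbb E[Y|C]\ge\tau/(2n)$, it follows that $\Pr[Y\ge\tau/(4n)\,|\,C]\ge1/(4n)$. But $\Pi(w)\ge Y$, so Eq. 2 forces $\tau<\varepsilon x$. If no species of $J$ falls in $E$, then $X\le\tau$. Hence
$$g(\varepsilon x)\ge(1-a)^N=e^{-\lambda N}.\tag{5}$$

*Step 2: Those species can be given more entropy.* For $i\in J$, put $s_i=\nu_i(E)$ and $h_i=\lambda-D_i$. Then $h_i\le F(s_i)$ and $h_i\le\lambda-\kappa$. By Eq. 4,
$$\sum_{i\in J}h_i\ge\lambda N+\ln\Pr[C].\tag{6}$$
Because $X\le x$ on $C$, the sum $\sum_{i\in J}p_is_i$ is at most $x$, and $p_i\le x$ whenever $s_i>0$.

Let $u_i=2s_i$ if $s_i\le s_*$, and let $u_i=a$ otherwise. In both cases,
$$u_i\le a,\qquad u_i\le s_i/s_*,\qquad F(u_i)\ge(1+2\theta)h_i.\tag{7}$$
For the last inequality, use $F(u_i)\ge\frac32F(s_i)$ in the first case and $F(u_i)=\lambda$ in the second.

*Step 3: Change of measure.* Let $P$ be the distribution of the set $\{i\in J:U_i\in E\}$, which contains each species of $J$ independently with probability $a$. Let $Q$ be the distribution of a set $S\subseteq J$ that contains each $i$ independently with probability $u_i$. On the support of $Q$,
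$$\frac{P(S)}{Q(S)}=e^{-\lambda N+\ell},\qquad\ell=\sum_{i\in J}\ell_i,\qquad
\ell_i=\begin{cases}\ln\dfrac a{(1-a)u_i}&i\in S,\\[2mm]-\ln(1-u_i)&i\notin S.\end{cases}$$
Each $\ell_i$ is non-negative, and $\mathbb E_Q\ell_i=F(u_i)$.

Let $V$ be the event that $\sum_{i\in S}p_i\le(K-1)x$. Under $Q$, any one species contributes at most $x$ to this sum, and the remaining species contribute an independent amount whose mean is at most $x/s_*$. By Markov's inequality, $Q(V)\ge1-\eta\ge1/2$, and the bound $1-\eta$ remains valid conditional on whether any given species is in $S$. Thus, by Eqs. 7 and 6,
$$\mathbb E_Q[\ell\,|\,V]\ge\mathbb E_Q[\ell\mathbf 1_V]\ge(1-\eta)\sum_{i\in J}F(u_i)\ge(1+\theta)\big(\lambda N+\ln\Pr[C]\big).$$
If $\{i\in J:U_i\in E\}$ belongs to $V$, then $X\le(K-1)x+\tau\le Kx$. Jensen's inequality now gives
$$g(Kx)\ge P(V)\ge e^{-\lambda N}Q(V)\,e^{\mathbb E_Q[\ell|V]}\ge\tfrac12e^{\theta\lambda N}\Pr[C]^{1+\theta}.$$
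Together with Eq. 5, this proves Eq. 3. ∎

### 4.2 A RANDOM PAINTBOX

The two sides of Eq. 3 have the same total degree, so the inequality survives averaging over the paintbox. For this reason, no regularity assumption about the distribution of the paintbox is needed.

**Theorem 10** *For each $B\ge1$, there is a $c>0$, depending only on $n$, $|E|$ and $B$, with the following property. Let $\Pi$ be any paintbox model, with a possibly random paintbox, such that $G(y)=\Pr[X\le y]$ is positive for all $y>0$. Let $C_x$, for $x>0$, be events determined by $\Pi$ such that*
$$\{X\le x/B\}\subseteq C_x\subseteq\{X\le x\}.\tag{8}$$
*Then*
$$\limsup_{x\to0}\ \Pr[\Pi(w)\ge cX\mid C_x]\ge c.$$

*Proof.* Take $\theta$ and $K$ from Lemma 9, and put
$$\Lambda=BK,\qquad T=\lceil2/\theta\rceil,\qquad\varepsilon=\Lambda^{-T}/B,\qquad c=\varepsilon/(16n).$$
Suppose that, for all sufficiently small $x$,
$$\Pr[\Pi(w)\ge cX\mid C_x]\le c.\tag{9}$$
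Fix such an $x$, and write $y=x/B$.

Some element of $E$ has probability at least $X/n$, and the event $\{X\le y\}$ is symmetric in the elements of $E$. Therefore
$$G(y)/n\le\Pr[\Pi(w)\ge X/n,\ X\le y]\le c\Pr[C_x]\le c\,G(\Lambda y).$$
It follows that
$$G(\Lambda y)\ge16\,G(y).\tag{10}$$

Next, call a paintbox $p$ *good* if $\Pr[C_x|p]>0$ and $\Pr[\Pi(w)\ge cX\mid C_x,p]<1/(4n)$. By Eq. 9 and Markov's inequality, the paintbox is good with probability at least $1/2$ given $C_x$. A good paintbox satisfies Eq. 2, because $cX\le\varepsilon x/(4n)$ on $C_x$. Write $g_p$ for the distribution function of $X$ given $p$. Lemma 9 and Hölder's inequality give
$$\tfrac12\Pr[C_x]\le\mathbb E\Big[\big(2g_p(Kx)\,g_p(\varepsilon x)^\theta\big)^{1/(1+\theta)}\Big]\le\big(2G(Kx)\,G(\varepsilon x)^\theta\big)^{1/(1+\theta)}.$$
Since $G(y)\le\Pr[C_x]$ and $2^{2+\theta}\le8$,
$$G(y)^{1+\theta}\le8\,G(\Lambda y)\,G(\Lambda^{-T}y)^\theta.\tag{11}$$

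Let $\Delta_i=\ln G(\Lambda^{1-i})-\ln G(\Lambda^{-i})$. For all $i$ beyond some $i_0$, Eqs. 10 and 11 with $y=\Lambda^{-i}$ say that
$$\Delta_i\ge\ln16,\qquad\theta(\Delta_{i+1}+\dots+\Delta_{i+T})\le\Delta_i+\ln8.$$
Let $\Delta=\inf_{i>i_0}\Delta_i$. The first inequality gives $\Delta\ge\ln16$. Since $\theta T\ge2$, the second gives $2\Delta\le\Delta+\ln8$. This is a contradiction. ∎

### 4.3 SYSTEM-$Z$ AS AN UPPER BOUND

**Theorem 11** *Let $\mathcal A$ be homogeneous, with antecedent $\alpha$, in the language $\mathcal L_r$. Let $\gamma,\zeta\in\mathcal L_r$, with $\gamma\models\alpha$. The following are equivalent.*

**(a)** *$\mathcal A\models_\mu\gamma\Rightarrow^j\zeta$ for some admissible prior $\mu$ and some $j\ge1$.*

**(b)** *System-$Z$ endorses the conclusion; that is, Eq. 1 holds.*

*Moreover, if* (b) *fails, then for each $\vec\Psi$ there is a $c>0$ such that every admissible prior satisfies*
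$$\limsup_{\delta\to0}\ \Pr\nolimits_{\vec\Psi,\delta}\big[1-\Pi(\zeta|\gamma)\ge c\big]\ge c.\tag{12}$$

*Proof.* Let $W$ be the set of atoms of $\alpha$, let $n=|W|$, and let $E$ be the set of atoms of $\alpha\wedge\neg\beta$. Under an admissible prior, $\Pi_\alpha=\Pi(\cdot|\alpha)$ is a paintbox model on $W$ by Proposition 8. Put $X=\Pi_\alpha(E)$. Because $X\le\Pi(\neg(\alpha\wedge\beta))$, Criterion 5 implies that $\Pr[X\le y]>0$ for all $y>0$. The event that the premises hold is determined by $\Pi_\alpha$, and it satisfies Eq. 8 with
$$x=\delta^k\sum_i\psi_i,\qquad B=\frac{\sum_i\psi_i}{\min_i\psi_i}.$$
In particular, it has positive probability.

Suppose that (b) fails. There are two cases.

First, suppose that some atom $w$ of $\gamma\wedge\neg\zeta$ lies outside $E$. When $x\le1/2$, the premises imply that some atom of $W\setminus E$ has $\Pi_\alpha$-probability at least $1/(2n)$. The posterior is symmetric in these atoms, so $\Pi_\alpha(w)\ge1/(2n)$ with posterior probability at least $1/n$. Since $1-\Pi(\zeta|\gamma)\ge\Pi_\alpha(w)$, Eq. 12 holds with $c=1/(2n)$.

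Otherwise, $\gamma\wedge\beta\models\zeta$. The failure of Eq. 1 then implies that all atoms of $\gamma$ lie in $E$ and that $\gamma\wedge\neg\zeta$ has an atom $w$. Almost surely $0<\Pi_\alpha(\gamma)\le X$, so
$$1-\Pi(\zeta|\gamma)\ge\Pi_\alpha(w)/X.$$
Eq. 12 follows from Theorem 10. In either case, Eq. 12 rules out (a).

Conversely, suppose that (b) holds, and take an admissible prior for which $\mu_r$ is uniform. This direction is a special case of Bamber's theorem, and it can be checked directly. If $\gamma\models\zeta$, the exception rate is zero. If not, Eq. 1 gives
$$1-\Pi(\zeta|\gamma)\le\frac X{(1-X)\,\Pi(\gamma|\alpha\wedge\beta)}.$$
Under the uniform distribution, $\Pi(\cdot|\alpha\wedge\beta)$ is independent of the probabilities of the atoms outside $\alpha\wedge\beta$, and those probabilities determine whether the premises hold. Thus $\Pi(\gamma|\alpha\wedge\beta)$ is a positive random variable whose posterior distribution does not depend on $\delta$. The exception rate is therefore $O_p(\delta^k)$. ∎

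**Corollary 12** *There is an absolute constant $c>0$ such that, under every admissible prior,*
$$\limsup_{\delta\to0}\ \Pr\big[\Pi(\neg\sigma_2|\neg\sigma_1)\ge c\ \big|\ \Pi(\neg\sigma_1)\le\delta,\ \Pi(\neg\sigma_2)\le\delta\big]\ge c.$$

Thus the inherited conclusion fails even if its exception rate is merely required to tend to zero in probability, at no particular speed. Theorem 11 applies in the same way to (i)–(iii) of the Introduction.

## 5 DEGREE OF INHERITANCE

The constant supplied by the preceding proof is very small. Is the failure of inheritance also small? A numerical answer can be given if the unknown constants $\psi_i$ are averaged rather than held fixed.

Let $\psi_1$ and $\psi_2$ be exponential random variables with mean one, independent of each other and of $\Pi$. Let $\mathbb E_\delta$ denote expectation conditional on $\Pi\in\mathcal M_{\vec\Psi,\delta}(\mathcal I)$. Suppose that an object is then drawn and is found to lack $\sigma_1$. The probability that it also lacks $\sigma_2$ is
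$$R_\mu(\delta)=\frac{\mathbb E_\delta\,\Pi(\neg\sigma_1\wedge\neg\sigma_2)}{\mathbb E_\delta\,\Pi(\neg\sigma_1)}.$$
Full inheritance would make $R_\mu(\delta)$ tend to zero. Ignoring the second premise would give $1/2$.

Define
$$\phi(q)=(1-q)\ln\frac{1-q}q\qquad(0<q\le1/2).$$
This function is decreasing and convex, since $\phi'(q)=-\ln\frac{1-q}q-\frac1q$ is negative and increasing. Let $q_*=0.2178\ldots$ be the solution of $\phi(q)=1$.

**Theorem 13** *With the infimum taken over all admissible priors,*
$$q_*\ \le\ \inf_\mu\ \limsup_{\delta\to0}R_\mu(\delta)\ \le\ 1-\frac1{2\ln2}=0.2786\ldots$$

*Proof.* Put $z=1/\delta$, $X_1=\Pi(\neg\sigma_1)$ and $X_2=\Pi(\neg\sigma_2)$. Given $\Pi$, the premises hold with probability $e^{-z(X_1+X_2)}$.

Represent $\Pi$ as a paintbox model on $\mathcal L_2$. Under the prior, each species lacks $\sigma_1$ and lacks $\sigma_2$ according to independent fair coins. The likelihood factors over these coins. Hence, under the posterior and given $p$, the coins are still independent, and species $i$ lacks each property with probability
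$$q_i=\frac1{1+e^{zp_i}}.$$
Put $q_0=1/2$. With sums over $i\ge0$,
$$\mathbb E_\delta[X_1|p]=\sum p_iq_i,\qquad\mathbb E_\delta[\Pi(\neg\sigma_1\wedge\neg\sigma_2)|p]=\sum p_iq_i^2,\tag{13}$$
and
$$z\operatorname{Var}_\delta(X_1|p)=z\sum_{i\ge1}p_i^2q_i(1-q_i)=\sum p_iq_i\,\phi(q_i).$$

*Lower bound.* Let $M(z)=\mathbb E\,e^{-z(X_1+X_2)}$ and $v(z)=\mathbb E_\delta X_1>0$. Differentiation gives $(\ln M)'=-2v$ and
$$-2v'=\operatorname{Var}_\delta(X_1+X_2)\ge\mathbb E_\delta\operatorname{Var}_\delta(X_1+X_2|p)=2\,\mathbb E_\delta\operatorname{Var}_\delta(X_1|p).$$
Weighting the pair $(p,i)$ by $p_iq_i/v$ defines a probability distribution under which, by Eq. 13, $q_i$ has mean $R_\mu(\delta)$. Jensen's inequality therefore gives
$$-\frac{z\,v'(z)}{v(z)}\ge\phi\big(R_\mu(1/z)\big).$$
Suppose that $R_\mu(\delta)\le q<q_*$ for all small $\delta$. Then $v(z)=O(z^{-\phi(q)})$ with $\phi(q)>1$. So $v$ is integrable at infinity, and $M(z)$ has a positive limit. But that limit is $\Pr[X_1+X_2=0]$, which is zero by Criterion 5.

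*Upper bound.* For $h>0$, use the fixed paintbox with $p_0=0$ and $p_i=(1-e^{-h})e^{-h(i-1)}$. The resulting prior is admissible: every atom almost surely receives a species, and any finite number of species avoid a given contingent property with positive probability. Let $q(y)=1/(1+e^y)$ and $y_i=zp_i$. By Eq. 13,
$$R_\mu(\delta)=\frac{h\sum_{i\ge1}y_i\,q(y_i)^2}{h\sum_{i\ge1}y_i\,q(y_i)}.$$
Extending the geometric progression $(y_i)$ to all integers $i$ changes each sum by $o(1)$ as $z\to\infty$. The numerator and denominator are then Riemann sums, with mesh $h$ in the variable $\ln y$, for
$$\int_0^\infty q(y)^2\,dy=\ln2-\tfrac12\qquad\text{and}\qquad\int_0^\infty q(y)\,dy=\ln2.$$
The functions $yq(y)^2$ and $yq(y)$ have bounded variation, so the errors are $O(h)$ uniformly in $z$. Letting $h\to0$ completes the proof. ∎

For comparison, under the uniform prior on $\mathcal L_2$, the probabilities of the three exceptional atoms, divided by $\delta$, converge to independent exponentials with means $1$, $1$ and $1/2$. Hence $R_\mu(\delta)\to1/3$. A change of prior can therefore increase the degree of inheritance. But, under every admissible prior, there are arbitrarily strict thresholds at which more than one fifth of the exceptions to the first premise are predicted to violate the second.

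## 6 ROLE OF THE HYPOTHESES

### 6.1 THE CRITERIA

If any one of the three criteria is dropped, some prior satisfying the other two gives $\mathcal I\models_\mu\neg\sigma_1\Rightarrow^1\sigma_2$ in the language $\mathcal L_2$.

**Example 14 (Without Symmetry)** Let the primitives be independent under $\Pi$, with probabilities drawn independently and uniformly from $(0,1)$. Then $\Pi(\neg\sigma_2|\neg\sigma_1)=\Pi(\neg\sigma_2)\le\psi_2\delta$.

**Example 15 (Without Open-Mindedness)** Let $\Pi$ put all its weight on one uniformly chosen atom. For small $\delta$, the premises force $\Pi(\neg\sigma_1)=0$, and the conclusion holds vacuously.

**Example 16 (Without Language Invariance)** Let $u$ and $v$ be independent on $(0,1/4]$, each with distribution function $\Phi(y)=e^{4-1/y}$, where $\Phi(y)=0$ for $y\le0$. Let $\mu_2$ assign $1-u-v-uv$, $u$, $v$ and $uv$ to the four atoms in uniformly random order. Let every other $\mu_r$ be uniform. Put $y_i=\psi_i\delta$.

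For small $\delta$, the premises force the largest weight onto $\sigma_1\wedge\sigma_2$. Suppose that $uv$ is assigned to $\neg\sigma_1\wedge\neg\sigma_2$ and $u$ to $\neg\sigma_1\wedge\sigma_2$. The premises then hold whenever $u\le y_1/(1+y_2)$ and $v\le y_2/(1+y_1)$. That event has probability
$$e^{-\psi_2/\psi_1-\psi_1/\psi_2}\,\Phi(y_1)\Phi(y_2).$$
Suppose instead that $uv$ is not assigned to $\neg\sigma_1\wedge\neg\sigma_2$. Up to renaming, the premises then imply $u+v\le y_1$ and $u\le y_2$. Splitting according to whether $u\le y_2/2$, that event has probability at most
$$\Phi(y_2/2)\Phi(y_1)+\Phi(y_2)\Phi(y_1-y_2/2)=o\big(\Phi(y_1)\Phi(y_2)\big).$$
So, with posterior probability tending to one, $\neg\sigma_1\wedge\neg\sigma_2$ receives $uv$. In that case $\Pi(\neg\sigma_2|\neg\sigma_1)\le y_2$.

### 6.2 THE FORM OF THE PREMISES AND CONCLUSION

**Example 17 (Conclusions Outside the Antecedent)** Let $p_0$ be uniform on $(0,1)$, and let $p_1=1-p_0$. This paintbox gives an admissible prior. For small $\delta$, the premise $\sigma_1\Rightarrow^1\sigma_2$ forces $U_1\models\sigma_1\wedge\sigma_2$ and $p_0\le4\psi_1\delta$. Hence it entails $t\Rightarrow^1\sigma_1$, which System-$Z$ does not endorse. The condition $\gamma\models\alpha$ in Theorem 11 is therefore needed.

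**Example 18 (Unequal Thresholds)** For $l\ge1$, let $N$ equal $N_l=2^{2^l}$ with probability $2^{-l}$, and let $p_0=p_1=\dots=p_{N-1}=1/N$. This paintbox gives an admissible prior. Let $S_i$ be the set of species of positive weight that lack $\sigma_i$. Given $N$ and the premises $\mathcal I$, the sets $S_1$ and $S_2$ are independent, and $S_i$ is uniform among sets of size at most $s_i=\lfloor N\psi_i\delta-\frac12\rfloor$. Also,
$$\Pi(\neg\sigma_2|\neg\sigma_1)=\frac{\frac14+|S_1\cap S_2|}{\frac12+|S_1|}.\tag{14}$$

Suppose that $N\ge b/\delta^2$ for a fixed $b>0$. For small $\delta$, $b\psi_1/(2\delta)\le s_1\le N/3$. The binomial coefficients $\binom{N-1}{s}$ at least double at each step up to $s=s_1$, so $|S_1|<s_1/2$ has probability at most $2^{1-s_1/2}$. Each species belongs to $S_2$ with probability at most $2\psi_2\delta$. Given $S_1$, the expectation of Eq. 14 is thus at most $1/(2+4|S_1|)+2\psi_2\delta$. It follows that Eq. 14 is $O_p(\delta)$, uniformly over such $N$.

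Now add the premise $t\Rightarrow^2\sigma_3$. It forces $1/(2N)\le\psi_3\delta^2$ and, given $N$, it does not affect $S_1$ or $S_2$. Hence
$$\mathcal I\cup\{t\Rightarrow^2\sigma_3\}\models_\mu\neg\sigma_1\Rightarrow^1\sigma_2.$$
An unrelated but stronger premise can thus make inheritance trustworthy, and the common threshold in Theorem 11 is needed.

The same prior shows that the upper limit in Eq. 12 cannot be replaced by a lower limit. With the premises $\mathcal I$ alone, take $\vec\Psi=(1,1)$ and $\delta=1/(4N_l)$. Then $N\ge2N_l$ is forced, so $N\ge N_l^2=1/(16\delta^2)$. Along this sequence of thresholds, Eq. 14 tends to zero in probability.

## 7 RELATION TO EARLIER WORK

The inference from $\mathcal I$ to the conclusion that nearly every $\neg\sigma_1$ is a $\sigma_2$ is drawn by maximum entropy (Goldszmidt, Morris & Pearl, 1993), conditional entailment (Geffner & Pearl, 1992), lexicographic closure (Benferhat et al., 1993; Lehmann, 1995) and System W (Komo & Beierle, 2020). Each prefers an atom that violates one of the two premises to the atom that violates both. By Corollary 12, when these premises are given equal thresholds, no admissible prior makes all the conclusions of any of these systems trustworthy.

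The random-worlds method also supports inheritance (Bacchus, Grove, Halpern & Koller, 1996). For a domain of $N$ objects, its distribution over atom frequencies is the paintbox model with $N$ equal species. There is no conflict with Corollary 12, because that method lets $N\to\infty$ before $\delta\to0$ and so does not condition a single prior. The corollary shows that no single admissible prior can reproduce the effect of this double limit.

Two earlier impossibility results are related. Halpern and Koller (2004) showed that representation independence is incompatible with a weak default assumption of independence. Their changes of representation include uneven subdivisions of atoms, and so demand much more than Criteria 3 and 4. Maximum entropy, for example, is unaffected by permuting atoms or adding primitives, but it is not representation independent.

The closest result is Weydert's exceptional inheritance paradox (see Weydert, 2003). The premises $\mathcal I$ have the same ranking models as the single premise $t\Rightarrow^1\sigma_1\wedge\sigma_2$, which is symmetric in the three exceptional atoms. A symmetric logic that depends only on ranking models therefore cannot support inheritance. The derivation of Eq. 10 is a quantitative form of that argument. It does not settle the probabilistic question, however. The corresponding sets of probability functions agree only up to a constant factor in $\delta$, and Example 16 shows that a symmetric prior can exploit the difference.

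Lemma 9 is what closes this gap for admissible priors. The idea in its second step, that a sparse random set can be enlarged so as to multiply its entropy by a constant, was suggested by Gilmer's (2022) work on union-closed families, although his inequality is not used.

### 7.1 WHAT HAS BEEN GAINED?

Earlier work on second-order semantics (Bamber, 1996, 2000; Bamber, Goodman & Nguyen, 2005) chose distributions over models and determined the resulting logics. That work justified the conclusions that System-$Z$ draws. It left open whether the conclusions that System-$Z$ withholds are withheld only because of the distributions chosen.

Theorem 11 answers this question for homogeneous premises and conclusions about subclasses of their antecedent. In that setting, System-$Z$ already draws every conclusion that any admissible prior can justify, including priors that are singular or that decay arbitrarily fast near the boundary. A Bayesian who wants inheritance from $\mathcal I$ must give up symmetry, language invariance or open-mindedness. Theorem 13 shows that, when the constants in the premises are averaged exponentially, the unavoidable shortfall is substantial. Its exact value, between $0.217$ and $0.279$, has not been determined.
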